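# SHARP BOUNDS FOR THE REGULARITY OF IMPLICIT FUNCTIONS DEFINED BY COERCIVE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We consider variational inequalities in Hilbert spaces whose operator is continuous, coercive of order $m>1$, and of class $C^{1,1}$ in a real parameter. The solution, which is known to be $1/m$-Hölder continuous, is shown to belong to $W^{1/m,2m}$. In infinite dimensions this is sharp, even for equations that are affine in the parameter. In $\mathbb R^n$ the supremum of the Hausdorff dimensions of the solution curves is $m-\Theta(n^{-1}\log n)$, with constants depending on $m$.

## 1. INTRODUCTION

Sensitivity analysis asks how much of the regularity of a parametric problem is passed on to its solution. For strongly regular generalized equations and strongly monotone variational inequalities there is a well-developed theory, see e.g. Robinson [19], Dafermos [7], Yen [21], and Christof and Wachsmuth [6].

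In [1] Alt and Kolumbán obtained an implicit-function theorem under weaker hypotheses. The operator need only be continuous in the unknown, and strong monotonicity is relaxed to coercivity, also known as uniform monotonicity. Domokos [9] gave an extension to reflexive spaces. The introduction of [1] points to the inheritance of continuity and differentiability properties by the solution, but the Lipschitz estimates in Corollaries 4.4 and 5.2 of that paper return to strong monotonicity.

For the coercivity function $\alpha r^m$, $m>1$, and Lipschitz dependence on the parameter, the solution is Hölder continuous with exponent $1/m$. Estimates of this type are given by Anh, Kruger and Thao [2] and by Heinemann and Sturm ([12], Section 3.2). The equation $|x|^{m-1}x=w$ shows that the exponent is exact, but only at one point, and there are reasons to expect that smoothness in the parameter forces such points to be rare. In [10] and [18], Ghisi and Gobbino and Parusiński and Rainer proved that continuous roots of smooth functions, and of monic polynomials with smooth coefficients, are absolutely continuous. For a coercive equation $F(x)=we$ with a fixed vector $e$, the inequality $\alpha\|\Delta x\|^{m+1}\le\Delta w\langle e,\Delta x\rangle$ shows that the solution has finite $(m+1)/2$-variation. This corresponds to the better exponent $2/(m+1)$, familiar from the work of Simon [20].

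Our purpose is to determine what smoothness in the parameter yields for general coercive problems. Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $W=[0,1]$. We consider

$$x\in K,\qquad \langle f(w,x),z-x\rangle\ge0\quad\text{for all } z\in K, \tag{1.1}$$

where $f$ is continuous, uniformly coercive of order $m>1$ in $x$, and of class $C^{1,1}$ in $w$, uniformly on bounded sets. We prove the following statements about the solution $x(\cdot)$.

**(i)** The solution always satisfies

$$\int_0^1\!\!\int_0^1\frac{\|x(s)-x(t)\|^{2m}}{|s-t|^3}\,ds\,dt<\infty. \tag{1.2}$$

If $\dim H=\infty$ and $\omega>0$ is nondecreasing, then there is a problem with $\|x(s)-x(t)\|\ge\omega(|s-t|)$ for *all* $s\ne t$ if and only if $\int_0^1\omega(h)^{2m}h^{-3}dh<\infty$. In particular, there are solutions whose Hölder exponent $1/m$ cannot be improved at any point.

**(ii)** For $H=\mathbb R^n$, $n\ge2$, let $d(n,m)$ be the supremum of the Hausdorff dimensions of the curves $x(W)$. Then

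$$m-C(m)\frac{\log n}{n}\le d(n,m)\le m-\frac{m-1}{16(m+2)}\,\frac{\log n}{n}. \tag{1.3}$$

**(iii)** If $\partial_wf$ is jointly Lipschitz continuous on bounded sets, then the largest dimension in $H=\ell^2$ is exactly $\max\{(m+1)/2,\,m-1\}$.

The examples in (i)–(iii) are linear homotopies $(1-w)A(x)+wB(x)=0$, so further smoothness in $w$ would not help. To our knowledge, both the upper bounds and the examples are new. We do not determine $d(n,m)$ exactly for fixed $n$.

The proofs use the auxiliary curve $v(t)=-\partial_wf(t,x(t))$. Up to small errors, $v(t)$ separates the past of the solution from its future, and the increments of $v$ and $x$ are orthogonal. These two facts are derived in Section 2, and a converse is proved in Section 3. Sections 4, 5 and 6 contain (i), (ii) and (iii). We finish by showing that, if $f$ is merely Lipschitz continuous in $w$, every $1/m$-Hölder curve occurs.

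## 2. DEFINITIONS AND AUXILIARY ESTIMATES

The number $m>1$ is fixed. The letters $c$, $C$ denote positive constants which may change from line to line. They may depend on the problem or curve under consideration, but not on points or intervals. Complex Hilbert spaces are regarded as real ones, and $\dim x(W)$ is the Hausdorff dimension. We write $\mathcal D_k$ for the family of closed dyadic subintervals of $W$ of length $2^{-k}$.

**Definition 2.1.** A map $F:\Gamma\to H$, $\Gamma\subset H$, is *coercive of order $m$* if for some $\alpha>0$

$$\langle F(x_1)-F(x_2),x_1-x_2\rangle\ge\alpha\|x_1-x_2\|^{m+1}\quad\text{for all }x_1,x_2\in\Gamma.$$

Our assumptions on $f:W\times K\to H$ are the following.

(V1) $f$ is continuous, and the maps $f(w,\cdot)$ are coercive of order $m$ with a common constant $\alpha$.

(V2) $f$ is differentiable in $w$, and for each bounded subset of $K$ there is $L$ such that, for all $x$ in this subset, $\partial_wf(\cdot,x)$ is bounded by $L$ and Lipschitz continuous with modulus $L$.

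Under (V1), problem (1.1) has exactly one solution $x(w)$ for each $w$ (see [13], Chapter III). We call $x(\cdot)$ the *solution curve*. For $J=[a,b]\subset W$ we put $D_J=x(b)-x(a)$.

**Definition 2.2.** An *affine family* is a problem (1.1) with $K=H$ and $f(w,x)=(1-w)A(x)+wB(x)$, where $A,B:H\to H$ are coercive of order $m$ and uniformly continuous on bounded sets.

Every affine family satisfies (V1) and (V2). To construct such families we need the theorem of Minty [14].

**Theorem 2.3.** A monotone set $M\subset H\times H$ is maximal monotone if and only if $\{x+y\mid(x,y)\in M\}=H$. In that case $M$ is closed, and $\{x+\varepsilon y\mid (x,y)\in M\}=H$ for every $\varepsilon>0$.

All our upper bounds rest on the next lemma. Part (c) uses the argument of Glaeser's inequality [11].

**Lemma 2.4.** Assume (V1) and (V2). Then $v(t)=-\partial_wf(t,x(t))$ is bounded and measurable, and the following hold.

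(a) $\|x(s)-x(t)\|\le C|s-t|^{1/m}$.

(b) For $t\in J=[a,b]\subset W$,
$$\frac{\alpha}{|J|}\big(\|x(t)-x(a)\|^{m+1}+\|x(b)-x(t)\|^{m+1}\big)\le\langle v(t),D_J\rangle+C|J|^{1+1/m}.$$

(c) If $s\pm|s-t|^{1/2}\in W$, then $|\langle v(s)-v(t),x(s)-x(t)\rangle|\le C|s-t|^{1/2+1/m}$.

**Proof.** Let $h=s-t\neq0$, $\Delta=x(s)-x(t)$, and

$$p(w)=\langle f(w,x(s))-f(s,x(s))-f(w,x(t))+f(t,x(t)),\Delta\rangle.$$

By (1.1) and (V1) we have $p(w)\ge\alpha\|\Delta\|^{m+1}$ for all $w$. Moreover,
$$p(s)=\langle f(t,x(t))-f(s,x(t)),\Delta\rangle.$$
Taking $t=0$ shows that $x(W)$ is bounded. Let $L$ be the constant of (V2) for this set. Then $p(s)\le L|h|\|\Delta\|$, which gives (a). We have $\|v\|\le L$, and $v$ is measurable as a pointwise limit of continuous difference quotients.

Taylor's formula and (a) give
$$\alpha\|\Delta\|^{m+1}\le h\langle v(t),\Delta\rangle+C|h|^{2+1/m}.$$
We divide by $|h|$ and add the inequalities for $s=a$ and $s=b$, omitting one if $s=t$. This gives (b).

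The function $p'$ is Lipschitz continuous with modulus $2L\|\Delta\|$. Hence, for $\tau=|h|^{1/2}$,

$$0\le p(s\pm\tau)\le\pm\tau p'(s)+2L\tau^2\|\Delta\|,$$

so that $|p'(s)|\le2L\tau\|\Delta\|$. Since $p'(s)$ differs from $-\langle v(s)-v(t),\Delta\rangle$ by at most $L|h|\|\Delta\|$, (c) follows. □

**Remark.** If $t_J$ maximizes $\|x(t)-x(a)\|$ on $J$, then (b) gives

$$c\,|J|^{-1}(\operatorname{diam}x(J))^{m+1}\le\langle v(t_J),D_J\rangle+C|J|^{1+1/m}. \tag{2.1}$$

The examples require a sine series that is positive for small positive arguments.

**Lemma 2.5.** There are $\theta\in(1,2]$ and $\varepsilon_0,h_0,c_0,C_0>0$, depending only on $m$, with the following property. Put $\lambda_k=\theta^k$, and for $0<h\le1$ define $j(h)\ge1$ by $1<\lambda_{j(h)}h\le\theta$. If a positive sequence $(\rho_k)_{k\ge1}$ satisfies

$$\theta^{-1/m-\varepsilon_0}\le\rho_{k+1}/\rho_k\le\theta^{-1/m+\varepsilon_0}, \tag{2.2}$$

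then for $0<h\le h_0$

$$\sum_k\rho_k\sin(\lambda_kh)\ge c_0\rho_{j(h)},\qquad\sum_k\rho_k\min\{1,\lambda_kh\}\le C_0\rho_{j(h)}.$$

**Proof.** The function $g(y)=e^{-y/m}\sin(e^y)$ is continuous and decays exponentially as $y\to\pm\infty$. Its integral is $\int_0^\infty u^{-1-1/m}\sin u\,du>0$. Its equidistant Riemann sums converge to this integral, uniformly in the position of the grid. Hence we can fix $\theta$ close to $1$ and $c_0>0$ such that

$$\sigma(u):=\sum_{l\in\mathbb Z}\theta^{-l/m}\sin(\theta^lu)=u^{1/m}\sum_{l\in\mathbb Z}g(\log u+l\log\theta)\ge2c_0\qquad(1\le u\le\theta).$$

Let $j=j(h)$ and $u=\lambda_jh$. Divide both series of the lemma by $\rho_j$ and write $k=j+l$, $l>-j$. The quotient $\rho_{j+l}/\rho_j$ lies between $\theta^{-l/m-\varepsilon_0|l|}$ and $\theta^{-l/m+\varepsilon_0|l|}$. So the terms are dominated by $2\theta^{-l/m+\varepsilon_0|l|}\min\{1,\theta^l\}$, which is summable over $\mathbb Z$ for small $\varepsilon_0$. This proves the second inequality. It also shows that the first normalized series differs from $\sigma(u)$ by at most $c_0$ if $\varepsilon_0$ and $h_0$ are small enough. □

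The notation of this lemma is kept in Sections 4 and 5.

## 3. A REALIZATION THEOREM FOR COERCIVE MAPS

To realize a curve as a solution curve, we define $A$ and $B$ along it and extend them to $H$. The first step follows the method of Debrunner and Flor [8] and Minty [15]. For powers $\Phi(r)=r^p$, inequality (3.2) below is known, see Naor and Oleszkiewicz ([16], Theorem 1.2).

We call a finite function *admissible* if it has the form $\Phi(r)=\int_{[0,\infty)}(r-\varepsilon)_+^2\,d\nu(\varepsilon)$ with a nonnegative measure $\nu$. Examples are $cr^2$ and $\alpha r^{m+1}$; for the latter, $d\nu$ is a multiple of $\varepsilon^{m-2}d\varepsilon$. Admissible functions are convex, continuous and nondecreasing.

**Lemma 3.1.** Let $\Phi$ be admissible. Every nonempty subset of $H\times H$ whose elements satisfy

$$\langle y-y',x-x'\rangle\ge\Phi(\|x-x'\|) \tag{3.1}$$

is contained in a maximal monotone set with the same property.

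**Proof.** We first show that, for any convex combination $z=\sum\mu_ix_i$,

$$\sum_i\mu_i\Phi(\|x_i-z\|)\le\frac12\sum_{i,j}\mu_i\mu_j\Phi(\|x_i-x_j\|). \tag{3.2}$$

It suffices to treat $\Phi(r)=(r-\varepsilon)_+^2$. Let $k_{ij}$ be $x_i-x_j$ minus its projection onto the ball of radius $\varepsilon$ around $0$, and let $k_i=\sum_j\mu_jk_{ij}$. Then $\|k_{ij}\|^2=\Phi(\|x_i-x_j\|)$. Also $\|x_i-z-k_i\|\le\varepsilon$, so $\Phi(\|x_i-z\|)\le\|k_i\|^2$. Since $k_{ij}=-k_{ji}$,

$$0\le\sum_{i,j}\mu_i\mu_j\|k_{ij}-k_i+k_j\|^2=\sum_{i,j}\mu_i\mu_j\|k_{ij}\|^2-2\sum_i\mu_i\|k_i\|^2,$$

and (3.2) follows.

By Zorn's lemma the given set lies in a set $M$ that is maximal with respect to (3.1). Fix $u\in H$. For $(x,y)\in M$ the function

$$q_{x,y}(z)=\langle u-z-y,z-x\rangle-\Phi(\|z-x\|)$$

is concave and continuous, and $\{q_{x,y}\ge0\}$ is weakly compact. For finitely many $(x_i,y_i)\in M$ and a convex combination $z=\sum\mu_ix_i$, (3.1) and (3.2) give

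$$\sum_i\mu_iq_{x_i,y_i}(z)=\frac12\sum_{i,j}\mu_i\mu_j\langle y_i-y_j,x_i-x_j\rangle-\sum_i\mu_i\Phi(\|x_i-z\|)\ge0.$$

By the minimax theorem, some point of $\operatorname{conv}\{x_i\}$ makes all $q_{x_i,y_i}$ nonnegative. By weak compactness, some $z$ makes all $q_{x,y}$ nonnegative. Then $(z,u-z)\in M$ by maximality, and Theorem 2.3 applies. □

To obtain coercivity and continuity together, we combine two extensions by the resolvent average, whose inheritance properties were studied by Bartz, Bauschke, Moffat and Wang [5]. Below, $\Delta$ denotes the difference of a quantity at two points.

**Lemma 3.2.** Let $\Gamma\subset H$ be nonempty and compact, and let $F:\Gamma\to H$ be continuous and coercive of order $m$. Then $F$ has an extension to $H$ which is coercive of order $m$ and uniformly continuous on bounded sets. If also $\langle\Delta F,\Delta x\rangle\ge c\|\Delta F\|^2$ on $\Gamma$, the extension can be chosen Lipschitz continuous on bounded sets.

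**Proof.** Put $\Phi_1(r)=\alpha r^{m+1}$. By compactness there are $c_j\in(0,1]$ with $c_j(\|\Delta F\|-1/j)_+^2\le\langle\Delta F,\Delta x\rangle$ on $\Gamma$. Put
$$\Phi_2(r)=\sum_{j\ge1}2^{-j}c_j(r-1/j)_+^2,$$
or $\Phi_2(r)=cr^2$ under the additional hypothesis. We apply Lemma 3.1 to the graph of $F$ and to its inverse. This gives maximal monotone sets $M_1$, $M_2$ containing the graph of $F$ such that $\langle\Delta y,\Delta x\rangle\ge\Phi_1(\|\Delta x\|)$ on $M_1$ and $\langle\Delta y,\Delta x\rangle\ge\Phi_2(\|\Delta y\|)$ on $M_2$.

For $u\in H$ let $(x_i,y_i)$ be the unique element of $M_i$ with $x_i+y_i=u$, and let $(x,y)$ be the midpoint of these two pairs. The set $M$ of all such midpoints contains the graph of $F$. For two values of $u$ put $e=(\Delta x_1-\Delta x_2)/2=(\Delta y_2-\Delta y_1)/2$. Then

$$\begin{aligned}\langle\Delta y,\Delta x\rangle&=\tfrac12\langle\Delta y_1,\Delta x_1\rangle+\tfrac12\langle\Delta y_2,\Delta x_2\rangle+\|e\|^2\\&\ge\tfrac12\Phi_1(\|\Delta x+e\|)+\tfrac12\Phi_2(\|\Delta y+e\|)+\|e\|^2\\&\ge\max\{\Psi_1(\|\Delta x\|),\Psi_2(\|\Delta y\|)\},\end{aligned}$$

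where $\Psi_i(r)=\frac12\min\{\Phi_i(r/2),r^2/4\}$. The function $\Psi_2(r)/r$ is positive, nondecreasing and unbounded. Hence $M$ is the graph of a uniformly continuous map $F_1$, which is Lipschitz continuous if $\Phi_2(r)=cr^2$. By Theorem 2.3, $M$ is maximal monotone.

We check that $F_1$ is defined at every $z\in H$. Choose $(x_\varepsilon,y_\varepsilon)\in M$ with $x_\varepsilon+\varepsilon y_\varepsilon=z$, and fix $(x_0,y_0)\in M$. Then
$$\Psi_2(\|y_\varepsilon-y_0\|)\le\langle y_\varepsilon-y_0,z-x_0-\varepsilon y_0\rangle.$$
So $y_\varepsilon$ stays bounded as $\varepsilon\to0$, and $x_\varepsilon\to z$. By uniform continuity $y_\varepsilon$ converges, and the claim follows because $M$ is closed.

Finally, choose $R>0$ with $\|x\|\le R$ on $\Gamma$, and put $\chi(r)=(r^{m-1}-R^{m-1})_+$. The map $F_2(x)=\chi(\|x\|)x$ vanishes on $\Gamma$ and is Lipschitz continuous on bounded sets. Since $\chi$ is nondecreasing,

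$$\langle F_2(x)-F_2(x'),x-x'\rangle\ge\tfrac12\big(\chi(\|x\|)+\chi(\|x'\|)\big)\|x-x'\|^2.$$

This is at least $c\|x-x'\|^{m+1}$ if $\|x-x'\|\ge4R$. As $\Psi_1(r)\ge cr^{m+1}$ on $[0,4R]$, the map $F_1+F_2$ is the required extension. □

**Theorem 3.3.** Let $x,v:W\to H$ be continuous, and put $\varphi(t,s)=\langle v(t),x(s)-x(t)\rangle$. Suppose there is $h_1>0$ such that, whenever $0<h=s-t\le h_1$,

(R1) $\varphi(t,s)>0$ and $h\varphi(t,s)\ge c\|x(s)-x(t)\|^{m+1}$;

(R2) $|\langle v(s)-v(t),x(s)-x(t)\rangle|\le Ch\varphi(t,s)$.

Then for all sufficiently small $\tau>0$ the curve $w\mapsto x(\tau w)$ is the solution curve of an affine family.

**Proof.** Let $\tau\le\min\{1,h_1,1/(2C)\}$. By (R1), $x$ is a homeomorphism of $[0,\tau]$ onto a compact set $\Gamma$. For $u\in\{0,\tau\}$ define $F_u(x(t))=(t-u)v(t)$ on $\Gamma$. For $t<s$ we have

$$\langle\Delta F_u,\Delta x\rangle=h\varphi(t,s)+(s-u)\langle\Delta v,\Delta x\rangle\ge\tfrac12h\varphi(t,s).$$

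Thus $F_0$ and $F_\tau$ are coercive of order $m$. Let $A$ and $B$ be their extensions from Lemma 3.2. Then $(1-w)A(x(t))+wB(x(t))=(t-\tau w)v(t)$, which vanishes at $t=\tau w$. □

## 4. APPLICATION TO INFINITE-DIMENSIONAL SPACES

We begin with the gain over the Hölder estimate. It holds in every Hilbert space.

**Theorem 4.1.** Under (V1) and (V2) the solution curve satisfies (1.2).

**Proof.** For a dyadic interval $J$ let $v_J$ be the mean of $v$ over $J$. With the constant $C_1$ of Lemma 2.4(b), put

$$y_J=|J|^{-1/m}\|D_J\|,\qquad u_J=|J|^{-1/m}\langle v_J,D_J\rangle+C_1|J|.$$

Averaging Lemma 2.4(b) over $t\in J$ gives $u_J\ge cy_J^{m+1}$.

Let $J$, $J'$ be the halves of $I$. Put $d_I=\|v_J-v_I\|=\|v_{J'}-v_I\|$ and $U=u_J+u_{J'}$. Since $D_I=D_J+D_{J'}$,

$$U\le2^{1/m}u_I+d_I(y_J+y_{J'})\le2^{1/m}u_I+Cd_IU^{1/(m+1)}.$$

By Young's inequality, $(1-\varepsilon)U\le2^{1/m}u_I+C_\varepsilon d_I^{(m+1)/m}$ for every $\varepsilon>0$. Let $r=2m/(m+1)$. Since $m>1$, we have $r>1$ and $2^{r/m}<2$. Hence there is $q<1$ with

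$$u_J^r+u_{J'}^r\le U^r\le2q\,u_I^r+Cd_I^2.$$

Therefore $S_k=\sum_{J\in\mathcal D_k}|J|u_J^r$ satisfies
$$S_{k+1}\le qS_k+C\sum_{I\in\mathcal D_k}|I|d_I^2.$$
By orthogonality of martingale differences, the sum of $|I|d_I^2$ over all dyadic $I$ is at most $\int_0^1\|v\|^2$. Thus $\sum S_k<\infty$.

Define $Y_k,Z_k\ge0$ by

$$Y_k^{2m}=2^k\sum_{J\in\mathcal D_k}\|D_J\|^{2m},\qquad Z_k^{2m}=2^k\sum_{I\in\mathcal D_k}(\operatorname{diam}x(I))^{2m}.$$

Then $Y_k^{2m}\le CS_k$, so $(Y_k)\in\ell^{2m}$. For $I\in\mathcal D_k$, binary expansion of the points of $I$ gives

$$\operatorname{diam}x(I)\le2\sum_{l\ge0}\max\{\|D_J\|\mid J\in\mathcal D_{k+l},\ J\subset I\}.$$

By Minkowski's inequality $Z_k\le2\sum_l2^{-l/(2m)}Y_{k+l}$, so $(Z_k)\in\ell^{2m}$. If $2^{-k-1}<|s-t|\le2^{-k}$, then $s$ and $t$ lie in equal or adjacent intervals of $\mathcal D_k$. These pairs contribute at most $CZ_k^{2m}$ to (1.2). □

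The next theorem shows that (1.2) is the only restriction on uniform lower bounds for the increments. The curve in its proof is a helix in the sense of von Neumann and Schoenberg [17].

**Theorem 4.2.** Let $\dim H=\infty$, and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. The following are equivalent.

(i) Some problem satisfying (V1) and (V2) has a solution curve with $\|x(s)-x(t)\|\ge\omega(|s-t|)$ for all $s\ne t$.

(ii) Some affine family has such a solution curve.

(iii) $\int_0^1\omega(h)^{2m}h^{-3}\,dh<\infty$.

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 4.1.

Assume (iii). Then the sequence $\lambda_k\omega(\theta/\lambda_k)^m$ is square summable, and so is

$$b_k=\sum_{l\ge1}\theta^{-\varepsilon_0|k-l|/2}\lambda_l\,\omega(\theta/\lambda_l)^m.$$

Put $a_k=(b_k/\lambda_k)^{1/m}$ and $\rho_k=a_kb_k=\lambda_ka_k^{m+1}$. Then $a_{j(h)}\ge\omega(h)$. The quotients $b_{k+1}/b_k$ lie between $\theta^{-\varepsilon_0/2}$ and $\theta^{\varepsilon_0/2}$, so both $(a_k)$ and $(\rho_k)$ satisfy (2.2).

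We identify the complex space $\ell^2$ with a subspace of $H$ and define the continuous curves

$$x(t)=\big(a_ke^{i\lambda_kt}\big)_{k\ge1},\qquad v(t)=\big(ib_ke^{i\lambda_kt}\big)_{k\ge1}.$$

Then $\langle v(s)-v(t),x(s)-x(t)\rangle=0$. For $0<h=s-t\le h_0$ and $j=j(h)$, Lemma 2.5 gives

$$\varphi(t,s)=\sum_k\rho_k\sin(\lambda_kh)\ge c_0\rho_j,\qquad\|x(s)-x(t)\|\le2C_0a_j.$$

Since $h\rho_j\ge a_j^{m+1}$, conditions (R1) and (R2) hold. By Theorem 3.3, $w\mapsto x(\tau w)$ is the solution curve of an affine family $f$.

Now let $h=|s-t|\in(0,1]$. The coordinate with index $j(\tau h)$ shows that

$$\|x(\tau s)-x(\tau t)\|\ge\tfrac12a_{j(\tau h)}\ge ca_{j(h)}\ge c\,\omega(h),$$

because $j(\tau h)-j(h)$ is bounded. The family $(w,z)\mapsto f(w,cz)$ then satisfies (ii). □

**Corollary 4.3.** Let $\dim H=\infty$ and $q\ge0$. An affine family with

$$\|x(s)-x(t)\|\ge|s-t|^{1/m}\Big(\log\frac e{|s-t|}\Big)^{-q}\quad\text{for all }s\neq t$$

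exists if and only if $q>1/(2m)$. Its solution curve has dimension $m$. At no point does it satisfy a Hölder condition with exponent greater than $1/m$; in particular it is nowhere differentiable.

**Proof.** The first assertion is a case of Theorem 4.2, and the last follows from the lower bound. For the dimension, an inequality $\|x(s)-x(t)\|\ge c|s-t|^\beta$ implies $\dim x(W)\ge1/\beta$. Here it holds for every $\beta>1/m$, while Lemma 2.4(a) gives $\dim x(W)\le m$. □

## 5. APPLICATION TO FINITE-DIMENSIONAL SPACES

The helix above uses a new coordinate for each scale. In $\mathbb R^n$ directions have to be used repeatedly, and Lemma 2.4(c) limits how soon this can happen. For an interval $I\subset W$ let

$$\sigma(I)=|I|^{-1/m}\sup\{\langle v(a)-v(b),x(a')-x(b')\rangle\mid a,b,a',b'\in I\}.$$

**Lemma 5.1.** Assume (V1) and (V2) with $H=\mathbb R^n$, $n\ge2$, and let $\kappa=\log n/(16mn)$. Every $t\in(0,1)$ is the center of arbitrarily short intervals $I$ with $\sigma(I)\le|I|^\kappa$.

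**Proof.** Suppose that $\sigma(I)>|I|^\kappa$ for all short intervals centered at $t$. Put $q=1+4m\kappa\le2$ and $k_j=q^{j-1}$ for $1\le j\le2n$. Then $k_j\le e^{8m\kappa n}=\sqrt n$.

For small $\varepsilon>0$ let $I_j$ have center $t$ and length $h_j=\varepsilon^{k_j}$. Choose $a_j,b_j,a_j',b_j'\in I_j$ such that the $2n\times2n$ matrix

$$M_{ij}=h_j^{-1/m}\langle v(a_i)-v(b_i),x(a_j')-x(b_j')\rangle$$

satisfies $M_{jj}\ge h_j^\kappa$. This matrix has rank at most $n$, and its entries are bounded as $\varepsilon\to0$.

With $Q(a,b)=\langle v(a)-v(b),x(a)-x(b)\rangle$ we have the identity

$$\begin{aligned}&\langle v(a)-v(b),x(a')-x(b')\rangle+\langle v(a')-v(b'),x(a)-x(b)\rangle\\&\qquad=Q(a,b')+Q(b,a')-Q(a,a')-Q(b,b').\end{aligned}$$

For $i>j$ we apply it to $a_i,b_i,a_j',b_j'$, all of which lie in $I_j$. By Lemma 2.4(a) and (c),

$$M_{ij}=M'_{ij}+O(h_j^{1/2})\quad\text{with}\quad M'_{ij}=O\big(\varepsilon^{(k_i-k_j)/m}\big)\qquad(i>j).$$

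Put $M'_{ij}=M_{ij}$ for $i\le j$. Then $M'=M+O(\varepsilon^{1/2})$. Any $n+1$ columns of $M$ are dependent, so multilinearity gives

$$\det M'=O(\varepsilon^{n/2}). \tag{5.1}$$

Next we expand $\det M'$ over permutations. Consider a nontrivial cycle with least index $p$ and greatest index $r$, and put $\Sigma=k_p+\dots+k_{r-1}\ge1$. The cycle has to descend from $r$ to $p$. Hence the product of its entries is
$$O\big(\varepsilon^{(k_r-k_p)/m}\big)=O(\varepsilon^{4\kappa\Sigma}).$$
The product of the diagonal entries with the same indices is at least $\varepsilon^{\kappa(\Sigma+k_r)}\ge\varepsilon^{3\kappa\Sigma}$. So the identity permutation dominates, and for small $\varepsilon$

$$\det M'\ge\tfrac12\prod_jM_{jj}\ge\tfrac12\varepsilon^{2n\kappa\sqrt n}.$$

Since $2n\kappa\sqrt n=\sqrt n\log n/(8m)<n/2$, this contradicts (5.1). □

**Theorem 5.2.** Assume (V1) and (V2) with $H=\mathbb R^n$, $n\ge2$. Then

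$$\dim x(W)\le m-\frac{m-1}{16(m+2)}\,\frac{\log n}{n}.$$

**Proof.** Let $I$ be an interval as in Lemma 5.1, with center $t$ and length $h$. Divide it into $N=\lceil h^{-\kappa}\rceil$ equal intervals $J$. Then

$$\sum_J\langle v(t_J),D_J\rangle\le\langle v(t),D_I\rangle+Nh^{1/m}\sigma(I)\le Ch^{1/m}.$$

By (2.1), $\sum_J(\operatorname{diam}x(J))^{m+1}\le Ch^{1+1/m}/N$. Define $d$ by
$$\frac dm+\frac{2\kappa d}{m+1}=1+\kappa,\qquad\text{that is,}\qquad d=m-\frac{m(m-1)\kappa}{m+1+2m\kappa}.$$
Hölder's inequality yields

$$\sum_J(\operatorname{diam}x(J))^d\le Ch^{d/m}N^{1-2d/(m+1)}\le Ch.$$

A compact interval $[a,b]\subset(0,1)$ can be covered by finitely many such intervals $I$ of arbitrarily small length. After superfluous ones are discarded, no point lies in more than two of them. Hence $x([a,b])$ has finite $d$-dimensional Hausdorff measure, and $\dim x(W)\le d$. Since $2m\kappa\le1$, the assertion follows. □

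We now show that the order $n^{-1}\log n$ is exact. As in the embedding theorem of Assouad [4], separated frequencies share a coordinate. The difficulty is to preserve (R2), which we achieve with three correcting coordinates. The first plays the role of the vertical coordinate of the Heisenberg group; compare the vertical curves studied by Antonelli and Young [3].

**Theorem 5.3.** There is a constant $C(m)$ such that for every $n\ge2$ some affine family in $\mathbb R^n$ has a solution curve of dimension at least $m-C(m)n^{-1}\log n$.

**Proof.** Let $0<\delta<1/2$, and put

$$\gamma=\frac{1+\delta}m,\qquad\beta=\gamma+\delta,\qquad\rho_k=\lambda_k^{-\beta}.$$

Then $\gamma(m+1)=1+\beta$. We take $\delta$ so small that $\beta<1$ and (2.2) holds.

*Step 1: the amplitudes.* Let $p=1+\delta/2$. For $k\ge1$ define the integer $\nu(k)$ by $p^{\nu(k)}\le k<p^{\nu(k)+1}$, and put

$$a_k=\rho_k^{1/2}\,\theta^{-\gamma p^{\nu(k)}/2},\qquad b_k=\rho_k^{1/2}\,\theta^{\gamma p^{\nu(k)}/2}.$$

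Since $(1-\delta/2)k\le p^{\nu(k)}\le k$, we have

$$a_kb_k=\rho_k,\qquad a_k\le\lambda_k^{-\gamma-\delta/4},\qquad b_k\le\lambda_k^{-\delta/2}. \tag{5.2}$$

*Step 2: the coordinates.* Choose an integer $d\ge1$, depending only on $m$, such that $4C_0/(\theta^{d/(2m)}-1)\le c_0/2$. Let $N$ be the least integer with $p^{N-1}\ge16/\delta$. Let $e_k$ be the standard basis vector of $\mathbb C^{dN}$ with index $(k\bmod d,\ \nu(k)\bmod N)$, and put

$$x_k(t)=a_ke^{i\lambda_kt}e_k,\quad v_k(t)=ib_ke^{i\lambda_kt}e_k,\quad X=\sum_kx_k,\quad V=\sum_kv_k.$$

By a *pair* we mean indices $k<l$ with $e_k=e_l$. A pair is *near* if $\nu(k)=\nu(l)$, and *far* otherwise. For a far pair $l\ge p^{N-1}k\ge16k/\delta$, so $\lambda_k^2\le\lambda_l^{\delta/8}$. Together with (5.2) this gives

$$\sum_{\rm pairs}b_ka_l\lambda_l^\gamma+\sum_{\rm far}\lambda_k^2\big(b_ka_l\lambda_l^\gamma+a_kb_l\big)<\infty. \tag{5.3}$$

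If $e_k=e_l$, then $\langle v_k(t),x_l(s)\rangle=b_ka_l\sin(\lambda_ls-\lambda_kt)$. Define real functions on $W$ by

$$U=\sum_{\rm pairs}\langle v_k,x_l\rangle,\qquad P=\sum_{\rm far}\langle v_k',x_l\rangle,\qquad Q=\sum_{\rm far}\langle v_l,x_k'\rangle.$$

Their terms are sinusoids of frequency at most $\lambda_l$. By (5.2) and (5.3), $X$, $U$, $P$ are $\gamma$-Hölder continuous and $V$, $Q$ are continuous. In $\mathbb C^{dN}\times\mathbb R^3$ put

$$x(t)=\big(X(t),\ tP(t)-U(t),\ P(t),\ t\big),\qquad v(t)=\big(V(t),\ 1,\ -t,\ -Q(t)\big).$$

*Step 3: the cross terms.* Let $s,t\in W$ and $h=s-t$. The last three coordinates contribute $hP(s)-hQ(t)-U(s)+U(t)$ to $\varphi(t,s)$. Hence

$$\varphi(t,s)=\sum_k\rho_k\sin(\lambda_kh)+\sum_{\rm pairs}R_{kl}(t,s)+hP(s)-hQ(t),$$

where

$$R_{kl}(t,s)=\langle v_k(t)-v_k(s),x_l(s)\rangle+\langle v_l(t),x_k(s)-x_k(t)\rangle. \tag{5.4}$$

By Taylor's formula,

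$$\big|R_{kl}(t,s)+h\langle v_k'(s),x_l(s)\rangle-h\langle v_l(t),x_k'(t)\rangle\big|\le h^2\lambda_k^2(b_ka_l+a_kb_l).$$

Summing over the far pairs and using (5.3), we obtain

$$\varphi(t,s)=\sum_k\rho_k\sin(\lambda_kh)+\sum_{\rm near}R_{kl}(t,s)+O(h^2). \tag{5.5}$$

For a near pair we have $b_ka_l=a_kb_l=(\rho_k\rho_l)^{1/2}$, and $R_{kl}(t,s)$ equals this number times

$$\sin(\lambda_ls-\lambda_kt)+\sin(\lambda_ks-\lambda_lt)-\sin((\lambda_l-\lambda_k)s)+\sin((\lambda_l-\lambda_k)t).$$

This expression changes sign when $s$ and $t$ are interchanged. So (5.5) gives

$$\langle v(s)-v(t),x(s)-x(t)\rangle=-\varphi(t,s)-\varphi(s,t)=O(h^2). \tag{5.6}$$

Let $0<h\le h_0$. By (5.4), a near pair satisfies $|R_{kl}|\le4(\rho_k\rho_l)^{1/2}\min\{1,\lambda_kh\}$. Since $l-k$ is a multiple of $d$ and $\beta\ge1/m$,

$$\sum_{\rm near}|R_{kl}|\le\frac4{\theta^{d/(2m)}-1}\sum_k\rho_k\min\{1,\lambda_kh\}\le\frac{c_0}2\rho_{j(h)}.$$

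By Lemma 2.5 and (5.5), it follows that

$$\varphi(t,s)\ge ch^\beta\quad\text{for all sufficiently small }h>0. \tag{5.7}$$

*Step 4: the dimension.* We have $\|x(s)-x(t)\|^{m+1}\le Ch^{1+\beta}$ and $h^2\le h^{1+\beta}$. So (5.6) and (5.7) imply (R1) and (R2). By Theorem 3.3, $w\mapsto x(\tau w)$ is the solution curve of an affine family in $\mathbb R^n$ whenever $n\ge2dN+3$. As $v$ is bounded, (5.7) gives $\|x(s)-x(t)\|\ge ch^\beta$ for small $h$. Hence the curve has dimension at least
$$1/\beta\ge m-m(m+1)\delta.$$

Finally, $2dN+3\le C_2\delta^{-1}\log(1/\delta)$, where $C_2\ge1$ depends only on $m$. For large $n$ we may therefore take $\delta=C_2n^{-1}\log n$. The remaining $n$ are covered by enlarging $C(m)$. □

Theorems 5.2 and 5.3 together give (1.3).

## 6. APPLICATION TO LIPSCHITZ CONTINUOUS FUNCTIONS

Unlike Dafermos [7], Alt and Kolumbán do not assume Lipschitz continuity in $x$. For affine families in $\ell^2$ we can measure the effect of this assumption exactly: for $m\ge3$ it lowers the largest dimension by one.

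**Theorem 6.1.** Assume (V1) and (V2), and let $\partial_wf$ be Lipschitz continuous on bounded subsets of $W\times K$. Then

$$\dim x(W)\le\max\{(m+1)/2,\ m-1\}.$$

In $H=\ell^2$ equality holds for some affine family with $A$, $B$ Lipschitz continuous on bounded sets.

**Proof.** Put $\gamma_0=\min\{2/(m+1),1/(m-1)\}$, and let

$$y_k=\Big(\sum_{J\in\mathcal D_k}|J|(\operatorname{diam}x(J))^{m+1}\Big)^{1/(m+1)}+2^{-k},\qquad L_k=\sum_{J\in\mathcal D_k}\langle v(t_J),D_J\rangle.$$

By (2.1), $c4^ky_k^{m+1}\le L_k+C$. By hypothesis, $\|v(s)-v(t)\|\le C(\|x(s)-x(t)\|+|s-t|)$. Comparing each interval with its halves, we get

$$L_{k+1}-L_k\le C\sum_{I\in\mathcal D_k}(\operatorname{diam}x(I)+|I|)^2\le C2^ky_k^2.$$

Let $1/(m+1)<\gamma<\gamma_0$ and $Y_k=\max_{j\le k}2^{j\gamma}y_j\ge1$. Since $2-\gamma(m+1)>\max\{0,1-2\gamma\}$,

$$4^ky_k^{m+1}\le CY_k^2\Big(1+\sum_{j<k}2^{j(1-2\gamma)}\Big)\le CY_k^2\,2^{k(2-\gamma(m+1))}.$$

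Thus $Y_k^{m+1}\le CY_k^2$, and $(Y_k)$ is bounded. Consequently
$$\sum_{J\in\mathcal D_k}(\operatorname{diam}x(J))^{1/\gamma}\le2^ky_k^{1/\gamma}\le C.$$
Letting $\gamma\to\gamma_0$ proves the upper bound.

For the example take $\gamma=\gamma_0\in(0,1)$, so that $\gamma(m+1)=\min\{2,1+2\gamma\}$. Put $\rho_k=(k+1)^{-1-2\gamma}$. Let $H_1$ be the Hilbert space of complex sequences $(\xi_k)_{k\ge0}$ with $\|\xi\|^2=\sum\rho_k|\xi_k|^2<\infty$. Its subspace $H=\{\xi\mid\xi_0=0\}$ is isometric to $\ell^2$. The operators $(T_\pm\xi)_k=\xi_{k+1}\pm\xi_k$ are bounded on $H_1$. With $\mathbf 1=(1,1,\dots)$, define $G:W\times H\to H$ by

$$\langle G(w,\xi),\eta\rangle=\langle(T_--iwT_+)(\mathbf 1+\xi),T_+\eta\rangle\quad\text{for all }\eta\in H.$$

This map is continuous and affine in each variable. It vanishes at $x(w)=(\zeta^k-1)_{k\ge0}$, where $\zeta=(1+iw)/(1-iw)=e^{2i\arctan w}$. Summation by parts gives

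$$\langle G(w,\xi+\eta)-G(w,\xi),\eta\rangle=\sum_{k\ge1}(\rho_{k-1}-\rho_k)|\eta_k|^2=\langle S\eta,\eta\rangle, \tag{6.1}$$

where $S$ is a bounded positive diagonal operator. In particular $\langle S\eta,\eta\rangle\ge c\|S\eta\|^2$.

Let $h=|s-t|>0$ and $\eta=x(s)-x(t)$. Then $|\eta_k|\le2\min\{1,kh\}$ for all $k$, and $|\eta_k|\ge ckh$ for $k\le1/h$. Hence $ch^\gamma\le\|\eta\|\le Ch^\gamma$, and

$$\langle S\eta,\eta\rangle\ge ch^2\sum_{1\le k\le1/h}k^{-2\gamma}\ge c\max\{h^2,h^{1+2\gamma}\}\ge c\|\eta\|^{m+1}.$$

By Lemma 3.2, the restriction of $S$ to $x(W)$ has an extension $F$ which is coercive of order $m$ and Lipschitz continuous on bounded sets. By (6.1), $f=G-S+F$ is an affine family. Its solution curve is $x(\cdot)$, which has dimension $1/\gamma_0$. □

It remains to see that differentiability in $w$ is essential for our upper bounds.

**Theorem 6.2.** Every $1/m$-Hölder continuous curve $y:W\to H$ is the solution curve of an equation $f(w,x)=0$ such that (V1) holds with $K=H$ and $f$ is Lipschitz continuous on bounded subsets of $W\times H$.

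**Proof.** Extend $y$ continuously to $\mathbb R$ by constants. Put $y_r(w)=r^{-1}\int_0^ry(w+u)\,du$ and $y_0=y$. The derivatives of $y_r(w)$ in $r$ and $w$ are bounded by $Cr^{1/m-1}$. For $z\ne z'$ let $\mu=\max\{\|z\|,\|z'\|\}^{1/m-1}$. Varying $w$ at the larger radius and then varying the radius, we find

$$\|y_{\|z\|}(w)-y_{\|z'\|}(w')\|\le C\mu(\|\Delta z\|+|\Delta w|).$$

The map $J(z)=\|z\|^{1/m-1}z$, with $J(0)=0$, satisfies $\langle\Delta J,\Delta z\rangle\ge\mu\|\Delta z\|^2/m$ and $\|\Delta J\|\le2\mu\|\Delta z\|$. So for large $\Lambda$ the map $g(w,z)=y_{\|z\|}(w)+\Lambda J(z)$ satisfies

$$\langle\Delta g,\Delta z\rangle\ge\mu\|\Delta z\|\big(\|\Delta z\|-C|\Delta w|\big). \tag{6.2}$$

In particular, $g(w,\cdot)$ is continuous and strictly monotone, and $\langle g(w,z)-y(w),z\rangle\ge\|z\|^{1+1/m}$. By the Browder–Minty theorem (see [13], Chapter III) it is a bijection of $H$. Let $f(w,\cdot)$ be its inverse. Then $f(w,y(w))=0$, and $f$ is bounded on bounded sets. By (6.2), $\|\Delta f\|\le C|\Delta w|+\mu^{-1}\|\Delta x\|$, which gives the Lipschitz property.

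For fixed $w$ we have $\|\Delta g\|\le C\mu\|\Delta z\|$. Since $\|\Delta z\|\le2\max\{\|z\|,\|z'\|\}$, this implies $\|\Delta g\|^m\le C\|\Delta z\|$. Multiplying these two inequalities and using (6.2), we get $\|\Delta g\|^{m+1}\le C\langle\Delta g,\Delta z\rangle$. Hence (V1) holds. □

**Remark.** By [4], for large $n$ there is a curve in $\mathbb R^n$ whose increments are comparable to $|s-t|^{1/m}$. It has dimension $m$ and violates (1.2). Thus none of the upper bounds in Theorems 4.1, 5.2 and 6.1 extends to data that are merely Lipschitz continuous.
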